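\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Erl}{\operatorname{Erl}}

\begin{document}

\title{High-Volume Asymptotics of Blocking Probabilities\\
in Loss Systems with Advanced Reservation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a pool of $C$ reusable units that receives Poisson requests for future service intervals. The reservation and service times have a fixed joint law with finite means, and the traffic intensity $\rho$ grows. When the two times are independent, we prove that the ratio of the blocking probability to Erlang's loss formula tends to one, uniformly over all capacities. When they are dependent, we find the exact first-order asymptotics in the underloaded, critical and slightly overloaded regimes, under a continuity condition that always holds in the discrete model of Levi and Shi (2015). At $C=\rho$, their asymptotic upper bound of $1/2$ is thereby replaced by an equivalent $\kappa/\sqrt\rho$, with $\kappa=\sqrt{2/\pi}$ under independence. We also bound the lost load in every finite system, without the continuity condition, and apply the results to the class selection policy in revenue management.
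\end{abstract}

\section{Introduction}

This paper studies the blocking probability of a loss system in which customers book ahead. A pool of $C$ identical units receives requests according to a Poisson process of rate $\lambda$. Each request asks for one unit, starting after a reservation time $D\ge0$ and lasting for a service time $S>0$. It is accepted if capacity is available throughout that interval, and is lost otherwise. Let $\mu=\E S$ and $\rho=\lambda\mu$. Without reservations, the blocking probability is given by Erlang's formula
\[
\Erl(C,\rho)=\frac{\pi_C}{\pi_0+\dots+\pi_C},\qquad \pi_n=e^{-\rho}\frac{\rho^n}{n!}.
\]

Hotels, rental fleets and professional staff are all booked in this way. With reservations, however, each decision depends on the whole profile of earlier bookings, and no general formula is known. We ask how far Erlang's formula remains valid in large systems, and what replaces it when it fails.

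\subsection{Main results and contributions of this paper}

Levi and Shi (2015) treat the \emph{discrete model}, in which $D$ and $S$ are bounded and integer valued, and may be dependent. Their main theorem says that the blocking probabilities are asymptotically at most $1/2$ when $C=\rho\to\infty$, and tend to zero when $C=(1+\epsilon)\rho\to\infty$. They bound the true blocking probability by a \emph{virtual} one, computed in a system that accepts every request. At $C=\rho$ the virtual probability for the shortest reservation time converges to $1/2$, so this comparison cannot give more.

We analyze the true stationary blocking probability $B$. Throughout, the law of $(D,S)$ is fixed, $\E D$ and $\E S$ are finite, and $x\sim y$ means $x/y\to1$.

\begin{theorem}\label{t:erlang}
If $D$ and $S$ are independent, then
\[
\lim_{\rho\to\infty}\ \sup_{C\ge1}\left|\frac{B}{\Erl(C,\rho)}-1\right|=0 .
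\]
In particular, $B\sim\sqrt{2/(\pi\rho)}$ when $C=\rho\to\infty$.
\end{theorem}

Under dependence, the answer involves the service times of the customers who book at the shortest notice. Let $F$ be the law of $S$, let $F_y$ be its conditional law given $D=y$, and let $d_0=\operatorname{ess\,inf}D$. A bar denotes the tail function of a law.

\begin{assumption}\label{a:last}
There is a law $F_*$ on $(0,\infty)$, with finite mean $\mu_*$, such that
\[
\varepsilon(\delta):=\operatorname*{ess\,sup}_{y\le d_0+\delta}\int_0^\infty|\bar F_y(u)-\bar F_*(u)|\,du\longrightarrow0\qquad(\delta\downarrow0).
\]
The essential supremum refers to the law of $D$.
\end{assumption}

The assumption holds under independence, with $F_*=F$. It also holds in every discrete model, with $F_*=F_{d_0}$. Write $\phi$ and $\Phi$ for the standard normal density and distribution function.

\begin{theorem}\label{t:dep}
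Suppose that Assumption \ref{a:last} holds. Let $\rho\to\infty$, and put $\beta_\rho=(C-\rho)/\sqrt\rho$.
\begin{enumerate}[(a)]
\item If $\beta_\rho\to\beta\in\mathbb R$, then $\sqrt\rho\,B\to\kappa(\beta)\in(0,\infty)$. The constant is given by \eqref{e:kappa} and depends only on $\beta$, $F$ and $F_*$. If $F_*=F$, then $\kappa(\beta)=\phi(\beta)/\Phi(\beta)$.
\item If $\beta_\rho\to+\infty$, then $B\sim\Erl(C,\rho)$, whatever $F_*$ is. In particular, for $C=(1+\epsilon)\rho$ with fixed $\epsilon>0$,
\[
B\sim\frac{1}{\sqrt{2\pi C}}\exp\{-\rho[(1+\epsilon)\log(1+\epsilon)-\epsilon]\}.
\]
\item If $\beta_\rho\to-\infty$ and $C/\rho\to1$, then $B\sim(\mu/\mu_*)(1-C/\rho)$.
\end{enumerate}
\end{theorem}

Parts (a) and (b) turn the two bounds of Levi and Shi into exact equivalents. Section \ref{s:disc} gives the blocking probabilities by customer type. It also shows that $\kappa(0)$ can be arbitrarily large or small in discrete models, so independence cannot be dropped from Theorem \ref{t:erlang}.

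The next result needs neither Assumption \ref{a:last} nor a limit. Let $\Lambda=\lambda\E[S;\text{rejected}]$ be the \emph{lost load}.

\begin{theorem}\label{t:load}
There is an absolute constant $c_0$ such that, for every joint law of $(D,S)$ with finite means, every $\lambda$ and $C$, and every $K\ge\mu$,
\[
0\le\Lambda-(\rho-C)^+\le c_0\sqrt{\rho\log(2+K/\mu)}+2\lambda\,\E(D+S-K)^+ .
\]
\end{theorem}

Finally, we apply these results to the class selection policy (CSP), which selects customer classes by a knapsack linear program. The value $\mathrm{LP}$ of that program bounds the optimal revenue rate from above. We use the policy with no capacity buffer.

\begin{theorem}\label{t:rev}
In the model of Section \ref{s:rm}, let the arrival rates and the capacity grow proportionally, with total demand at least $C$. Let $(D,S,r)$ be the reservation time, service time and reward rate of a request selected by the CSP. Let $\mathcal R(\mathrm{CSP})$ be the revenue rate, and put $\Delta=1-\mathcal R(\mathrm{CSP})/\mathrm{LP}$.
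\begin{enumerate}[(a)]
\item If $D+S$ is bounded, or if $(D,S)$ satisfies Assumption \ref{a:last}, then $\Delta=O(C^{-1/2})$. If $D+S$ has a finite moment of some order above one, then $\Delta=O(\sqrt{(\log C)/C})$.
\item In the discrete model, $\sqrt C\,\Delta\to\kappa(0)\,\E[rS\mid D=d_0]/\E[rS]$.
\end{enumerate}
\end{theorem}

\subsection{Relevant Literature}

The closest works are Levi and Shi (2015) and its successor by Chen, Levi and Shi (2017). The latter allows general dependent reservation and service times. It proves a bound of square-root type on the revenue loss of a policy that keeps a vanishing fraction of the capacity as a buffer. Maillardet and Taylor (2016) use the infinite-server system as a proxy for the booking profile. These papers give bounds or approximations for blocking, rather than asymptotic equivalents. Coffman, Jelenkovi\'c and Poonen (1999) solve special cases through interval packing, and Lu and Radovanovi\'c (2007) treat subexponential resource requirements.

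Van de Vrugt, Litvak and Boucherie (2014) show that reservations can either raise or lower blocking relative to Erlang's formula. By Theorem \ref{t:erlang}, the relative effect vanishes at high volume when $D$ and $S$ are independent. In related models of optical burst switching, it is often assumed that reservation times leave total blocking unchanged. Barakat and Sargent (2004) point out that this ``conservation law'' fails when classes have different mean service times.

Two ideas in our proofs have precedents. Ignoring the gaps behind a booking horizon is the principle of the horizon scheduling of Turner (1999). We use a pooled version of it to analyze the unmodified system. For loss queues without reservations, Wang and Chakraborty (2026) describe the fluid limit as a reflection with a memory kernel, and prove that its regulator is minimal (their Theorem 3.17). Our covering problem \eqref{e:J} expresses the same principle, and Lemma \ref{l:compare} is a version of their result for atomic measures. To our knowledge, Theorems \ref{t:erlang}--\ref{t:load} are new.

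The CSP was analyzed without reservations by Levi and Radovanovi\'c (2010). Lei and Jasin (2020) study dynamic pricing with reservations and deterministic service times.

\subsection{Structure of this paper}

Section \ref{s:model} sets up the model. Section \ref{s:analysis} proves Theorems \ref{t:erlang}--\ref{t:load}, and Section \ref{s:rm} proves Theorem \ref{t:rev}. Section \ref{s:end} lists open questions. The lemmas are proved in the Appendix.

\section{Loss Systems with Advanced Reservation}\label{s:model}

Requests arrive on the whole real line, with i.i.d.\ marks $(D,S)$ of law $\Gamma$. Several Poisson classes are handled by merging them. A request arriving at $\tau$ has \emph{start} $x=\tau+D$ and \emph{covers} the points of $[x,x+S)$. It is accepted if each of these points is covered by fewer than $C$ previously accepted requests. Subtracting a constant from $D$ changes no decision, so we assume $d_0=0$.

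With probability $e^{-\lambda\E(D+S)}>0$, all requests that arrived by a given time have also ended by then. By ergodicity, such times occur arbitrarily far in the past, and decisions after them do not depend on earlier requests. This defines a unique stationary system, adapted to the arrivals. Probabilities concerning a request refer to a typical request. By Mecke's formula (Last and Penrose 2017, Theorem 4.1), such a request sees the stationary state, and its marks are independent of that state.

Let $V(t)$ count all requests that cover $t$, whether accepted or not. The starts form a Poisson process of rate $\lambda$ with i.i.d.\ service times, so $V$ is a stationary $M/G/\infty$ queue. Thus $\P(V(0)=n)=\pi_n$. Given $V(0)=n$, the residual service times are i.i.d.\ with distribution function $F_e(t)=\mu^{-1}\int_0^t\bar F$. The ends of the intervals also form a Poisson process of rate $\lambda$, so Doob's inequality gives
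\begin{equation}\label{e:doob}
\Big\|\sup_{[0,w]}|V-\rho|\Big\|_2\le\sqrt\rho+4\sqrt{\lambda w}.
\end{equation}

We use the classical insensitivity theorem in the following form (Sevastyanov 1957, Tak\'acs 1969). The stationary state of the $M/G/C/C$ system, including residual service times, is that of the $M/G/\infty$ queue conditioned on $V(0)\le C$. In particular, $B=\Erl(C,\rho)$ when $D\equiv0$.

Unless called absolute, a constant $c>0$ may depend on $\Gamma$ and on parameters held fixed, but not on $\rho$ or $C$. Its value may change from line to line.

\section{An Asymptotic Analysis of Blocking Probabilities}\label{s:analysis}

The analysis follows the rightmost fully booked point, which we call the front. Only requests that start behind the front can be rejected. An integration by parts along the motion of the front bounds their load at every capacity. When $C\ge(1-o(1))\rho$, the front stays close to the current time, and these requests have asymptotic service law $F_*$. We then find their rate by asking how many of them are needed to cover the excess of $V$ over $C$.

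\subsection{The Front of the Booking Profile}

A point is \emph{full at time $\tau$} if it is covered by $C$ requests accepted by time $\tau$. The \emph{front} $f(\tau)$ is the supremum of these points, including those in the past. It is finite, since finitely many requests are pending and, by ergodicity, full points have occurred. The process $f(\tau)-\tau$ is stationary. Hence $f$ is a nondecreasing, right-continuous step function with limits $\pm\infty$.

A request arriving at $\tau$ is \emph{early} if its start is at least $f(\tau-)$, and \emph{late} otherwise. Let $N(t)$ and $R(t)$ count the early and the late requests covering $t$, so that $V=N+R$.

\begin{lemma}\label{l:front}
Every early request is accepted. A late request is accepted only if $x+S<f(\tau-)$. Moreover, every value $z$ of $f$ satisfies
\begin{equation}\label{e:contact}
N(z-)=C,\qquad R(z-)=V(z-)-C .
\end{equation}
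\end{lemma}

So the front is filled by early requests alone. Put $Y=f(0)$ and $q(\delta)=\P(Y>\delta)$. With $(D,S)$ independent of $Y$, the probability of being late and the late load are
\[
p=\P(D<Y),\qquad U=\E R(0)=\lambda\E[S;D<Y].
\]
Lemma \ref{l:front} and the capacity constraint give
\begin{equation}\label{e:basic}
B\le p,\qquad (\rho-C)^+\le\Lambda\le U,\qquad R\ge(V-C)^+ .
\end{equation}
Let $R_K$ count the late requests that start by time $-K$ and cover $0$. Then $\E R_K=\lambda\E[(S-K)^+;D<Y]$.

\begin{lemma}\label{l:close}
For every $\delta>0$, we have $Cq(\delta)\le\lambda\E(D+S-\delta)^+$. If $\delta$ is fixed, $\rho\to\infty$ and $\liminf C/\rho\ge1$, then eventually $q(\delta)\le e^{-cC}\pi_C$.
\end{lemma}

\begin{lemma}\label{l:late}
Suppose that Assumption \ref{a:last} holds, $\rho\to\infty$ and $\liminf C/\rho\ge1$. For each fixed $\delta>0$, eventually $q(\delta)\le e^{-cC}p$. Furthermore,
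\[
\int_0^\infty\big|\P(S>u\mid\mathrm{late})-\bar F_*(u)\big|\,du\to0,\qquad B\sim p,\qquad \Lambda\sim U\sim\lambda\mu_*p .
\]
\end{lemma}

\subsection{The Lost Load at Arbitrary Capacity}

For $x\in\mathbb R$, define
\[
\sigma(x)=\inf\{\tau:f(\tau)>x\},\qquad b(x)=x-\sigma(x).
\]
A request with start $x$ is early exactly when $D\ge b(x)$. The process $b$ is stationary. It increases with slope one, and jumps down at the values of $f$. Also, $b(0)\ge K$ exactly when $f(-K)>0$, so $\P(b(0)\ge K)=q(K)$.

Being early is a predictable condition in the order of arrival. The compensator of $N(t)$ in that order is
\[
\hat N(t)=\lambda\int\Gamma(dy,ds)\int_{t-s}^t\one\{b(x)\le y\}\,dx .
\]
This function takes values in $[0,\rho]$ and is $\lambda$-Lipschitz. Its almost-everywhere derivative is
\begin{equation}\label{e:deriv}
\hat N'(t)=\lambda\int\big(\one\{b(t)\le y\}-\one\{b(t-s)\le y\}\big)\,\Gamma(dy,ds).
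\end{equation}
Put $Z=N-\hat N$.

\begin{lemma}\label{l:fluct}
If $K\ge\mu$ and $\ell=\log(2+K/\mu)\le\rho$, then $\E\sup_{[0,K]}|Z|$ and $\E\sup_{[0,K]}|V-\rho|$ are at most an absolute constant times $\sqrt{\rho\ell}$.
\end{lemma}

\begin{proposition}\label{p:load}
There is an absolute constant $c_0$ such that, for all $K\ge\mu$,
\[
U\le(\rho-C)^++c_0\sqrt{\rho\log(2+K/\mu)}+Cq(K)+\E R_K .
\]
\end{proposition}

\begin{proof}
Since $U\le\rho$, we may assume $\log(2+K/\mu)\le\rho$. Let $I=C-N(0)$, so that $\E I=C-\rho+U$. We bound $I$ on three events.

\emph{The event $b(0)\ge K$.} Its contribution to $\E I$ is at most $Cq(K)$.

\emph{The event $b(0)\le0$.} Let $z$ be the largest value of $f$ in $(-\infty,0]$. Then $b\le0$ on $[z,0]$, so no late request starts there. If $z>-K$, we use $R(0)\le R(z-)$ and \eqref{e:contact} to get
\[
I=C-V(0)+R(0)\le V(z-)-V(0).
\]
If $z\le-K$, then $R(0)\le R_K$. In both cases,
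\[
I\le(C-\rho)^++2\sup_{[-K,0]}|V-\rho|+R_K .
\]

\emph{The event $0<b(0)<K$.} Let $\psi(x)=\min\{b(x)^+,K\}$. We claim that
\begin{equation}\label{e:sign}
\E[\psi(x)\hat N'(x)]\le0 .
\end{equation}
Fix $(y,s)$ and let $X=\one\{b(x)\le y\}-\one\{b(x-s)\le y\}$. Stationarity gives $\E X=0$. If $b(x)\le y$, then $X\ge0$ and $\psi(x)\le\min(y,K)$. If $b(x)>y$, both inequalities are reversed. Hence
\[
\E[\psi(x)X]=\E[(\psi(x)-\min(y,K))X]\le0,
\]
and \eqref{e:sign} follows from \eqref{e:deriv}.

Write $d\psi=\one\{0<b<K\}\,dx-\nu(dx)$, where $\nu\ge0$ is carried by the values of $f$. Since $0\le\psi\le K$, we have $\nu((0,K])\le2K$. The bounded process $(C-\hat N)\psi$ is stationary, so its increment over $(0,K]$ has mean zero. Integration by parts yields
\[
K\,\E[C-\hat N(0);\,0<b(0)<K]=\E\int_0^K\psi\hat N'\,dx+\E\int_{(0,K]}(C-\hat N)\,d\nu .
\]
The first term on the right is nonpositive by \eqref{e:sign}. At each atom $z$ of $\nu$, equation \eqref{e:contact} gives $C-\hat N(z)=Z(z-)$. So the second term is at most $2K\,\E\sup_{[0,K]}|Z|$. Since $I=C-\hat N(0)-Z(0)$,
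\[
\E[I;\,0<b(0)<K]\le3\,\E\sup_{[0,K]}|Z| .
\]
Adding the three bounds and applying Lemma \ref{l:fluct} proves the proposition.
\end{proof}

Under the hypotheses of Lemma \ref{l:late}, for fixed $K$ we have $Cq(K)\to0$ and $\E R_K/U\to\mu_*^{-1}\int_K^\infty\bar F_*$. Choosing $K$ large therefore gives, for each fixed $\eta\in(0,1)$,
\begin{equation}\label{e:self}
(1-\eta)U\le(\rho-C)^++O(\sqrt\rho).
\end{equation}

\subsection{The Underloaded Case}

Here blocking is caused by rare peaks of $V$. Let $H(w)=\E\sup_{[0,w]}(V-C)^+$.

\begin{lemma}\label{l:peak}
If $\rho\to\infty$ and $\beta_\rho\to+\infty$, then $H(w)\sim\lambda w\pi_C$ for every fixed $w>0$.
\end{lemma}

Given $\delta>0$, call a request \emph{near} if it is late and $f(\tau-)\le\tau+\delta$. A near request has $D<\delta$. If its start is $x$, then \eqref{e:contact} holds at the point $z=f(\tau-)\in(x,x+\delta]$. The probability of being late but not near is at most $q(\delta)$.

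\begin{proposition}\label{p:under}
Under Assumption \ref{a:last}, if $\rho\to\infty$ and $\beta_\rho\to+\infty$, then $p\sim\pi_C$.
\end{proposition}

\begin{proof}
On $[0,T]$, the process $R$ is at most $R(0)$ plus the number of late starts in $(0,T]$. By \eqref{e:basic} and Lemma \ref{l:late},
\[
H(T)\le U+\lambda pT=\lambda p\,(T+\mu_*+o(1)).
\]
Applying Lemma \ref{l:peak} and then letting $T\to\infty$ gives $\liminf p/\pi_C\ge1$.

Next, consider the last near start in $(0,w]$, if there is one, and its point $z\le w+\delta$. Every near request that starts in $(0,w]$ and has $S>w+\delta$ is counted in $R(z-)=V(z-)-C$. Taking expectations,
\[
H(w+\delta)\ge\lambda w\,\P(\text{near},\,S>w+\delta)\ge\lambda wp\,\big(\bar F_*(w+\delta)-o(1)\big).
\]
The last step uses Lemma \ref{l:late}, which implies weak convergence of the late service law. Thus, for small $w$ and $\delta$,
\[
\limsup\frac p{\pi_C}\le\frac{w+\delta}{w\,\bar F_*(w+\delta)} .
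\]
Let $\delta\downarrow0$, and then $w\downarrow0$.
\end{proof}

\subsection{The Critical Case}

The process $(V-\rho)/\sqrt\rho$ converges weakly, uniformly on compact intervals, to a continuous stationary centered Gaussian process $G$ with covariance $1-F_e(|t|)$. Indeed, the finite-dimensional laws converge by the central limit theorem for Poisson variables. Tightness and continuity of the limit hold because $V-V(0)$ is the difference of two Poisson processes.

Let $h$ be the tail function of a law on $(0,\infty)$. For a bounded function $g$, define the covering problem
\begin{equation}\label{e:J}
J_T(g;h)=\inf\Big\{m([0,T]):\ \int_{[0,t]}h(t-x)\,m(dx)\ge g(t)\ \text{ for all }t\in[0,T]\Big\},
\end{equation}
where $m$ ranges over finite nonnegative measures. Write $h_a(u)=\bar F_*(au)$ and $J_T(g)=J_T(g;h_1)$.

As a function of $g$, the value is monotone, positively homogeneous and subadditive. Placing equal masses on a sufficiently fine grid shows that
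\begin{equation}\label{e:lip}
J_T(1;h_a)\le c_1T\qquad(T\ge1,\ \tfrac12\le a\le2),
\end{equation}
where $c_1$ depends only on $F_*$. So $J_T(\cdot\,;h_a)$ is $c_1T$-Lipschitz in the uniform norm. Restricting, concatenating and rescaling measures shows that $J_T$ is nondecreasing in $T$, and that
\begin{equation}\label{e:scale}
J_{T+T'}(g)\le J_T(g)+J_{T'}(g(T+\cdot)),\qquad J_T(g;h_a)=J_{aT}(g(\cdot/a)).
\end{equation}
Therefore $A(T)=\E J_T(G-\beta)$ is finite, nondecreasing and subadditive. We define
\begin{equation}\label{e:kappa}
\kappa(\beta)=\mu\lim_{T\to\infty}\frac{A(T)}T=\mu\inf_{T>0}\frac{A(T)}T .
\end{equation}

The first lemma below compares a measure that is never excessive at its own atoms with the optimum. The second absorbs small time shifts into a rescaling of the kernel. Tail functions equal one on $(-\infty,0]$.

\begin{lemma}\label{l:compare}
Let $\xi$ be a finite sum of positive point masses in $[0,T]$. If $\int_{[0,x]}h(x-u)\,\xi(du)\le g(x)$ at every atom $x$ of $\xi$, then $\xi([0,T])\le J_T(g;h)$.
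\end{lemma}

\begin{lemma}\label{l:kernel}
Suppose that Assumption \ref{a:last} holds. Let $\theta\in(0,1)$ and $a=1+\theta$. For all small $\delta>0$, almost every $y\le\delta$ and all $u\ge0$,
\[
\bar F_y(u+2\delta)\ge h_a(u)-\theta,\qquad \bar F_y(u-2\delta)\le h_{1/a}(u)+\theta .
\]
\end{lemma}

\begin{proposition}\label{p:crit}
Under Assumption \ref{a:last}, if $\rho\to\infty$ and $\beta_\rho\to\beta\in\mathbb R$, then $\sqrt\rho\,p\to\kappa(\beta)$.
\end{proposition}

\begin{proof}
By \eqref{e:self} and Lemma \ref{l:late}, $\lambda p=O(\sqrt\rho)$. Let $\gamma^-$ and $\gamma^+$ be the lower and upper limits of $\lambda p/\sqrt\rho$. We must show that both equal $\kappa(\beta)/\mu$.

Fix integers $T\ge2$ and $K\ge1$, a small $\theta>0$, and $a=1+\theta$. Take $\delta$ as in Lemma \ref{l:kernel}, with $1/\delta$ an integer. Put $t_i=i\delta$. Let $L_i$ count the near requests that start in $[t_i,t_{i+1})$, and let $L_i^>(u)$ count those among them with $S>u$. Then $\E L_i\sim\lambda p\delta$.

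Whether a request is near, and where it starts, depend only on the past and on its own arrival and reservation times. So the sum of $\one\{S>u\}-\bar F_D(u)$ over the requests counted by $L_i$ is a Poisson integral with a predictable integrand and zero compensator. Its second moment is at most $\E L_i=O(\sqrt\rho)$. We use only a fixed finite set of pairs $(i,u)$. Below, $\mathcal E$ denotes a nonnegative error, uniform over that set, with $\E\mathcal E=o(\sqrt\rho)$.

\emph{Upper bound.} Let $L=\sum_{0\le i<T/\delta}L_i$ and $g_\rho(t)=\sup_{[t,t+2\delta]}(V-C)$. Suppose $0\le j<T/\delta$ and $L_j>0$. Take the last near start in $[t_j,t_{j+1})$. Its point $z$ lies in $(t_j,t_j+2\delta)$, to the right of all near starts before $t_{j+1}$. By \eqref{e:contact},
\[
\sum_{i=0}^jL_i^>(t_j-t_i+2\delta)\le R(z-)\le g_\rho(t_j).
\]
Lemma \ref{l:kernel} now gives
\[
\sum_{i=0}^jL_i\,h_a(t_j-t_i)\le g_\rho(t_j)+\theta L+\mathcal E .
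\]
Apply Lemma \ref{l:compare} to the measure with mass $L_i$ at $t_i$. With \eqref{e:lip}, this yields
\[
L\le J_T(g_\rho;h_a)+c_1T(\theta L+\mathcal E).
\]
Take expectations and divide by $\sqrt\rho$. Weak convergence, with the uniform integrability supplied by \eqref{e:doob}, gives
\[
(1-c_1T\theta)\,T\gamma^+\le\E J_T(G^\delta-\beta;h_a),\qquad G^\delta(t)=\sup_{[t,t+2\delta]}G .
\]
Let $\delta\downarrow0$ and then $\theta\downarrow0$. For $a$ close to one, \eqref{e:scale} gives $J_T(g;h_a)\le J_{T+1}(g(\cdot/a))$. Continuity of $G$ and dominated convergence therefore yield $T\gamma^+\le A(T+1)$. Letting $T\to\infty$ gives $\gamma^+\le\kappa(\beta)/\mu$.

\emph{Lower bound.} Let $L'=\sum_{-K/\delta\le i\le T/\delta}L_i$, and take $t\in[0,T]\cap[t_j,t_{j+1})$. At most $R_K$ late requests start before $-K$ and cover $t$. The expected number of requests that are late, are not near, and meet $[0,T]$ is at most $\lambda(\mu+T)q(\delta)=o(1)$. We include these in $\mathcal E$.

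A request that starts in $[t_i,t_{i+1})$ and covers $t$ has $S>t_j-t_i-\delta$. This threshold is at least $t-t_i-2\delta$. By \eqref{e:basic} and Lemma \ref{l:kernel}, simultaneously for all $t\in[0,T]$,
\[
V(t)-C\le R(t)\le\sum_{i=-K/\delta}^{j}L_i\,h_{1/a}(t-t_i)+\theta L'+R_K+\mathcal E .
\]
Place mass $L_i$ at $\max(t_i,0)$. Since $h_{1/a}$ is nonincreasing, this measure and \eqref{e:lip} show that
\[
J_T(V-C;h_{1/a})\le L'+c_1T(\theta L'+R_K+\mathcal E).
\]
Take expectations, divide by $\sqrt\rho$, and let $\rho\to\infty$ and then $\theta\downarrow0$. For $a$ close to one we have $J_T(g;h_{1/a})\ge J_{T-1}(g(a\,\cdot))$. Using Lemma \ref{l:late} for $\E R_K$, we obtain
\[
A(T-1)\le\gamma^-\Big(T+K+1+c_1T\int_K^\infty\bar F_*\Big).
\]
Divide by $T$, let $T\to\infty$, and then let $K\to\infty$. This gives $\gamma^-\ge\kappa(\beta)/\mu$.
\end{proof}

\subsection{Discussion of the Results}\label{s:disc}

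\begin{proof}[Proof of Theorem \ref{t:load}]
Combine \eqref{e:basic} with Proposition \ref{p:load}. Both $Cq(K)$ and $\E R_K$ are at most $\lambda\E(D+S-K)^+$, the former by Lemma \ref{l:close}. Note that the same upper bound holds with $U$ in place of $\Lambda$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:dep}]
Lemma \ref{l:late} gives $B\sim p\sim U/(\lambda\mu_*)$ in all three regimes.

The limit in (a) is Proposition \ref{p:crit}. Since $U\ge\E(V(0)-C)^+$,
\begin{equation}\label{e:klow}
\kappa(\beta)\ge(\mu/\mu_*)\,\E(G(0)-\beta)^+>0 .
\end{equation}
If $F_*=F$, then \eqref{e:kappa} is also the constant of the system with $D\equiv0$. In that system $\sqrt\rho\,B=\sqrt\rho\,\Erl(C,\rho)\to\phi(\beta)/\Phi(\beta)$, by Stirling's formula and the central limit theorem.

Part (b) follows from Proposition \ref{p:under}, since $\P(V(0)\le C)\to1$. Stirling's formula gives the explicit form. For (c), relations \eqref{e:basic} and \eqref{e:self} give $U\sim\rho-C$.
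\end{proof}

\begin{proof}[Proof of Theorem \ref{t:erlang}]
It suffices to consider sequences along which $\beta_\rho$ and $C/\rho$ converge in the extended real line. We show that $B$ has an equivalent that does not depend on the law of $D$. Comparison with $D\equiv0$ then proves the theorem.

Theorem \ref{t:dep}, with $F_*=F$, supplies this equivalent unless $C/\rho\to\alpha<1$. In that case, apply the bound of Theorem \ref{t:load} to $\Lambda$ and $U$, and let $\rho\to\infty$ and then $K\to\infty$. Both $\Lambda/\rho$ and $U/\rho$ tend to $1-\alpha$. By independence, the service time of a late request has law $F$, so $p=U/\rho$. The accepted late requests have load $U-\Lambda$. Hence, for every $s>0$,
\[
0\le p-B\le pF(s)+\frac{U-\Lambda}{\lambda s}.
\]
Letting $\rho\to\infty$ and then $s\downarrow0$ gives $B\to1-\alpha$.
\end{proof}

\paragraph{Blocking by Customer Type.}
Consider the discrete model with $\rho\to\infty$ and $\liminf C/\rho\ge1$. On $\{Y\le1/2\}$, Lemma \ref{l:front} shows that a request is rejected exactly when $D=0$ and $Y>0$. Let $X$ be a bounded function of the request's class and marks. Then
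\[
\E[X;\text{rejected}]=\P(0<Y\le\tfrac12)\,\E[X;D=0]+O(q(\tfrac12)).
\]
Comparing with $X=1$ and using Lemma \ref{l:late},
\begin{equation}\label{e:type}
\E[X;\text{rejected}]=B\,\big(\E[X\mid D=0]+O(e^{-cC})\big).
\end{equation}
So every type with the shortest reservation time has blocking probability asymptotic to $B/\P(D=0)$, whatever its class and service time. Every other type has blocking probability $O(e^{-cC}B)$.

\paragraph{Distinction from the Model without Advanced Reservation.}
Dependence can move the critical constant arbitrarily far from Erlang's value. If $(D,S)$ equals $(0,1)$ or $(1,v)$ with equal probabilities, then \eqref{e:klow} gives $\kappa(0)\ge(v+1)/(2\sqrt{2\pi})$.

Now let $(D,S)$ equal $(0,v)$ with probability $1/v$, and $(1,1)$ otherwise. Then $1\le\mu<2$ and $\bar F_*=1$ on $[0,v/2]$. A single mass at zero in \eqref{e:J}, together with \eqref{e:doob}, gives $A(v/2)\le\E\sup_{[0,v/2]}|G|\le1+4\sqrt v$. By \eqref{e:kappa}, $\kappa(0)=O(v^{-1/2})$ as $v\to\infty$.

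\section{Applications in Revenue Management}\label{s:rm}

\paragraph{Model.}
There are $M$ Poisson classes. Class $k$ has traffic intensity $\rho_k$, pays $r_k>0$ per unit of service time, and has a fixed law of reservation and service times with finite means. The seller may reject any request and maximizes the long-run revenue rate. We keep the ratios $\rho_k/C$ fixed, with $\sum_k\rho_k\ge C$.

\paragraph{The Class Selection Policy.}
Under any policy, the mean load carried for class $k$ is at most $\rho_k$, and the total is at most $C$. So, as in Levi and Shi (2015), the revenue rate is at most
\[
\mathrm{LP}=\max\Big\{\sum_kr_k\alpha_k\rho_k:\ \sum_k\alpha_k\rho_k\le C,\ 0\le\alpha_k\le1\Big\}.
\]
Fix an optimal solution $\alpha^*$, the same at every scale. The CSP selects each class-$k$ request independently with probability $\alpha_k^*$, and accepts it if capacity permits. The selected stream is a system of Section \ref{s:model} with $\rho=C$. If its rate is $\lambda$, then $\mathrm{LP}=\lambda\E[rS]$.

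\begin{proof}[Proof of Theorem \ref{t:rev}]
We have
\[
\Delta=\frac{\E[rS;\text{rejected}]}{\E[rS]}\le\frac{\max_kr_k}{\min_kr_k}\cdot\frac\Lambda C .
\]
If $D+S$ is bounded, Theorem \ref{t:load} gives $\Lambda=O(\sqrt C)$. Under Assumption \ref{a:last}, so does \eqref{e:self}. If $\E(D+S)^{1+\eta}<\infty$ for some $\eta>0$, take $K=C^{1/\eta}$ in Theorem \ref{t:load}. Then $\lambda\E(D+S-K)^+=O(1)$, and $\Lambda=O(\sqrt{C\log C})$. This proves (a). Part (b) follows from \eqref{e:type} with $X=rS$ and Theorem \ref{t:dep}(a).
\end{proof}

\section{Conclusion}\label{s:end}

Three questions remain open. (a) For dependent $D$ and $S$ with $C/\rho\to\alpha\in(0,1)$, Theorem \ref{t:load} determines the fraction of load that is lost, but not the fraction of requests. (b) We have no rate of convergence in Theorem \ref{t:erlang}, and no closed form for $\kappa$ when $F_*\ne F$. (c) When a request uses several resource pools, each pool has its own front, and Lemma \ref{l:front} needs a substitute.

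\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Barakat, N., E. H. Sargent. 2004. An accurate model for evaluating blocking probabilities in multi-class OBS systems. \emph{IEEE Communications Letters} 8(2) 119--121.

Boucheron, S., G. Lugosi, P. Massart. 2013. \emph{Concentration Inequalities}. Oxford University Press.

Chen, Y., R. Levi, C. Shi. 2017. Revenue management of reusable resources with advanced reservations. \emph{Production and Operations Management} 26(5) 836--859.

Coffman, E. G., Jr., P. Jelenkovi\'c, B. Poonen. 1999. Reservation probabilities. \emph{Advances in Performance Analysis} 2 129--158.

Last, G., M. Penrose. 2017. \emph{Lectures on the Poisson Process}. Cambridge University Press.

Lei, Y., S. Jasin. 2020. Real-time dynamic pricing for revenue management with reusable resources, advance reservation, and deterministic service time requirements. \emph{Operations Research} 68(3) 676--685.

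Levi, R., A. Radovanovi\'c. 2010. Provably near-optimal LP-based policies for revenue management in systems with reusable resources. \emph{Operations Research} 58(2) 503--507.

Levi, R., C. Shi. 2015. Dynamic allocation problems in loss network systems with advanced reservation. arXiv:1505.03774.

Lu, Y., A. Radovanovi\'c. 2007. Asymptotic blocking probabilities in loss networks with subexponential demands. arXiv:0708.4059.

Maillardet, R. J., P. G. Taylor. 2016. Queues with advanced reservations: an infinite-server proxy for the bookings diary. \emph{Advances in Applied Probability} 48(1) 13--31.

Sevastyanov, B. A. 1957. An ergodic theorem for Markov processes and its application to telephone systems with refusals. \emph{Theory of Probability and Its Applications} 2 104--112.

Tak\'acs, L. 1969. On Erlang's formula. \emph{Annals of Mathematical Statistics} 40 71--78.

Turner, J. S. 1999. Terabit burst switching. \emph{Journal of High Speed Networks} 8(1) 3--16.

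van de Vrugt, M., N. Litvak, R. J. Boucherie. 2014. Blocking probabilities in Erlang loss queues with advance reservation. \emph{Stochastic Models} 30(2) 187--196.

Wang, M., P. Chakraborty. 2026. Volterra--Skorokhod reflection and fluid limits of loss queues. arXiv:2610.22607.
\par\endgroup

\section*{Appendix}
\subsection*{Proofs of Technical Lemmas}

\begin{proof}[Proof of Lemma \ref{l:front}]
The full set is a locally finite union of intervals $[u,v)$. So no point at or beyond the front is full, while the points just to its left are full. This proves the first two claims.

Suppose $f(\tau)=z$. A late request accepted by time $\tau$ ends strictly before the front it saw, and hence strictly before $z$. The $C$ accepted requests that cover the points just left of $z$ are therefore all early. Since $N\le C$, we get $N(z-)=C$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{l:close}]
Let $V_0(t)$ count the requests that arrive by time zero and cover $t$. If $Y>\delta$, then $V_0(t)\ge C$ for some $t>\delta$. The expected number of requests that arrive by zero and end after $\delta$ is $\lambda\E(D+S-\delta)^+$. Markov's inequality gives the first claim.

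For $t\ge\delta$, the variable $V_0(t)$ is Poisson with mean
\[
\rho-\lambda\E\min\{S,(t-D)^+\}\le\rho':=(1-\eta)\rho,
\]
for some $\eta\in(0,1/2]$ depending on $\delta$. We can take $\eta>0$ because $d_0=0$ and $S>0$. The maximum of $V_0$ on $[\delta,\infty)$ is attained at $\delta$ or at a start, and the expected number of such starts is at most $\lambda\E D$. By Mecke's formula,
\[
q(\delta)\le(1+\lambda\E D)\,\P(\mathrm{Poisson}(\rho')\ge C-1).
\]
Eventually $\rho'/C\le1-\eta/2$. Summing a geometric series bounds the last probability by
\[
\frac2\eta\cdot\frac C{\rho'}\,(1-\eta)^Ce^{\eta\rho}\,\pi_C .
\]
Finally, $(1+\lambda\E D)/\rho'$ is bounded, and eventually
\[
(1-\eta)^Ce^{\eta\rho}\le e^{\eta(\rho-C)-\eta^2C/2}\le e^{-\eta^2C/3}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{l:late}]
We have $\P(S>u,\text{late})=\E[\one\{D<Y\}\bar F_D(u)]$. Split according to whether $Y\le\delta$, and use the independence of $D$ and $Y$. This gives
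\begin{equation}\label{e:W}
\int_0^\infty\big|\P(S>u,\text{late})-p\bar F_*(u)\big|\,du\le p\,\varepsilon(\delta)+(\mu+\mu_*)\,q(\delta).
\end{equation}
Choose $\delta_0$ with $\varepsilon(\delta_0)\le1$. By \eqref{e:basic}, $U\ge\pi_{C+1}$, so
\[
\frac{\mu\pi_C}{C+1}\le\frac U\lambda\le(\mu_*+1)p+(\mu+\mu_*)q(\delta_0).
\]
Lemma \ref{l:close} now gives $p\ge c\pi_C/C$, and hence $q(\delta)\le e^{-cC}p$ eventually, for each fixed $\delta$. Divide \eqref{e:W} by $p$, let $\rho\to\infty$, and then let $\delta\downarrow0$. This proves the convergence of the tails and $U\sim\lambda\mu_*p$.

By Lemma \ref{l:front}, an accepted late request has $S<Y$. Therefore
\[
p-B\le p\,\P(S\le\delta\mid\text{late})+q(\delta),\qquad U-\Lambda\le\lambda\delta p+\rho q(\delta).
\]
Also $\limsup\P(S\le\delta\mid\text{late})\le F_*(\delta)$. Letting $\delta\downarrow0$ proves $B\sim p$ and $\Lambda\sim U$.
\end{proof}

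\begin{proof}[Proof of Lemma \ref{l:fluct}]
All constants in this proof are absolute. Consider a compensated Poisson integral $X$ whose integrand is predictable, is bounded by one in absolute value, and vanishes outside a deterministic set of intensity at most $v$. The exponential supermartingale gives $\E e^{\theta X}\le\exp\{v(e^{|\theta|}-1-|\theta|)\}$. For any $n$ such variables, the sub-gamma maximal inequality (Boucheron, Lugosi and Massart 2013, Corollary 2.6) gives
\begin{equation}\label{e:max}
\E\max_{i\le n}|X_i|\le\sqrt{2v\log(2n)}+\log(2n).
\end{equation}
This applies to $Z(t)$ with $v=\rho$. It applies to $Z(t+u)-Z(t)$ with $v=2\lambda u$, because only requests with an endpoint in $(t,t+u]$ contribute.

Use nested grids of mesh $\mu2^{-j}$, for $0\le j\le n$, where $n$ is the least nonnegative integer with $2^n\ge\sqrt{\rho/\ell}$. Grid $j$ has at most $2^je^\ell$ points in $[0,K]$. Write the value of $Z$ at a point of grid $n$ as its value at a point of grid $0$ plus one increment for each refinement. By \eqref{e:max}, the expected maximum of $|Z|$ on grid $n$ is at most
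\[
c\sum_{j=0}^n\Big(\sqrt{\rho2^{-j}(\ell+j)}+\ell+j\Big)\le c\sqrt{\rho\ell}+c\ell(n+1)^2\le c\sqrt{\rho\ell}.
\]
Here we used $\ell\ge1$ and $2^n\le2\sqrt{\rho/\ell}$.

Within a cell of the last grid, $\hat N$ varies by at most $\rho2^{-n}\le\sqrt{\rho\ell}$. The change in $N$ is at most the number of requests with an endpoint in the cell, which is Poisson with mean at most $2\sqrt{\rho\ell}$. By \eqref{e:max}, the expected maximum of these numbers is at most $c\sqrt{\rho\ell}$. This proves the bound for $Z$. The same argument, counting all requests, applies to $V-\rho$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{l:peak}]
The hypothesis implies $(C-\rho)/\sqrt C\to\infty$. Write $\P_n$ and $\E_n$ for conditioning on $V(0)=n$. For $n\ge\rho$,
\begin{equation}\label{e:cond}
\E_nV(t)=n-(n-\rho)F_e(t),\qquad \E_n\sup_{0\le t\le w}\big(V(t)-\E_nV(t)\big)^2\le cn .
\end{equation}
For the second bound, apply the Dvoretzky--Kiefer--Wolfowitz inequality to the $n$ residual times. Apply Doob's inequality to the new starts and to their ends, each of which forms a Poisson process.

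On $\Omega_0=\{V(0)\le C\}$, run an ordinary $C$-server loss system from time zero. Give it the initial customers of $V$, and offer it the later intervals in the order of their starts. Conditional on $\Omega_0$, this system is stationary. So its number $W$ of losses in $(0,w]$ satisfies
\[
\E[W;\Omega_0]=\P(\Omega_0)\,\lambda w\Erl(C,\rho)=\lambda w\pi_C .
\]

\emph{Upper bound.} On $\Omega_0$, we have $\sup_{[0,w]}(V-C)^+\le W$. Off $\Omega_0$, use \eqref{e:cond} and $\pi_{C+j}\le\pi_C(\rho/C)^j$. The contribution to $H(w)$ is at most
\[
c\sum_{j\ge1}\pi_{C+j}(j+\sqrt C)\le c\rho\pi_C\Big(\frac C{(C-\rho)^2}+\frac{\sqrt C}{C-\rho}\Big)=o(\lambda\pi_C).
\]

\emph{Lower bound.} Let $W'$ count the lost intervals $[x,x+S)$, with $x\in(0,w]$, for which another loss occurs in $[x+S,w]$. At the last loss in $(0,w]$, exactly $C$ accepted intervals and $W-W'$ lost intervals are present. Hence $\sup_{[0,w]}(V-C)^+\ge W-W'$ on $\Omega_0$.

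A typical lost customer sees $C$ customers with i.i.d.\ residual times of law $F_e$. Its own service time has law $F$ and does not affect the loss system. A further loss $t$ time units later requires the infinite-server queue started from those $C$ customers to exceed $C$ at time $t$. So, for $0<s<w$, \eqref{e:cond} and Chebyshev's inequality give
\[
\frac{\E[W';\Omega_0]}{\lambda w\pi_C}\le F(s)+\P_C\Big(\sup_{[s,w]}V>C\Big)\le F(s)+\frac{cC}{(C-\rho)^2F_e(s)^2}.
\]
Let $\rho\to\infty$, and then $s\downarrow0$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{l:compare}]
Let $m$ be feasible in \eqref{e:J}. Put $\zeta(t)=(\xi-m)([0,t])$, with $\zeta(t)=0$ for $t<0$, and suppose $\zeta(T)>0$. The function $\zeta$ increases only at atoms of $\xi$. So it first attains its positive maximum at an atom $x$, and $\zeta(t)<\zeta(x)$ for all $t<x$. If $S'>0$ has tail function $h$, then
\[
\int_{[0,x]}h(x-u)\,(\xi-m)(du)=\E[\zeta(x)-\zeta(x-S')]>0 .
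\]
But the left side is at most $g(x)-g(x)=0$, a contradiction.
\end{proof}

\begin{proof}[Proof of Lemma \ref{l:kernel}]
Put $\omega=\sqrt{\varepsilon(\delta)}$. For almost every $y\le\delta$ and all real $v$,
\[
\bar F_*(v+\omega)-\omega\le\bar F_y(v)\le\bar F_*(v-\omega)+\omega .
\]
For $\omega=0$ the two tails coincide. For $\omega>0$, a violation would make them differ by more than $\omega$ on an interval of length $\omega$, contrary to the definition of $\varepsilon(\delta)$.

Let $\eta=2\delta+\omega$. Take $\delta$ so small that $\omega\le\theta/2$ and $\bar F_*(4\eta/\theta)\ge1-\theta/2$. It remains to check that
\[
\bar F_*(u+\eta)\ge\bar F_*(au)-\theta/2,\qquad \bar F_*(u-\eta)\le\bar F_*(u/a)+\theta/2 .
\]
If $u\ge2\eta/\theta$, then $u+\eta\le au$ and $u-\eta\ge u/a$, so monotonicity suffices. Otherwise, all four tail values lie in $[1-\theta/2,1]$.
\end{proof}

\end{document}
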